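# Beyond Consensus: Sharp Round Complexity Bounds for Decentralized Learning with Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many communication rounds a network needs in order to learn when every agent holds $n$ samples from a common distribution. The loss is smooth and convex, possibly non-Lipschitz, and the dimension is arbitrary. Let $\kappa$ be the effective condition number and $V(r)$ the number of samples within $r$ hops of an agent. On networks of uniform volume growth, the round complexity is, up to logarithmic factors, the maximum of $(r+1)(1+\sqrt{\kappa/V(r)})$ over the radii whose balls hold too few samples to learn. The upper bound sends one vector per link per round. The lower bound holds for all randomized protocols with gradient and proximal oracles, even with unlimited messages. On grids of dimension at least two, the centralized statistical rate costs about $\mathrm{diam}+\sqrt{\kappa/n}$ rounds, an improvement on earlier bounds that can be quadratic. We also show that plain decentralized gradient descent needs no more iterations than a single machine once the local samples are large enough, which was known for least squares. Both upper bounds compare each agent's model with its own samples through stability, and neither drives the agents to consensus.

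**Keywords:** Decentralized Learning, Round Complexity, Algorithmic Stability, Smooth Convex Optimization

## 1 Introduction

Decentralized optimization [13] is well understood when the local objectives are arbitrary. With condition number $\kappa$, the cost is about $\sqrt\kappa$ times the cost of averaging across the network, measured by the diameter or by the spectral gap [17]. Kluger, Attia and Koren [8] recently obtained the optimal dependence on the spectral gap for stochastic convex problems. The lower bounds behind this theory place complementary parts of the objective at distant agents.

In statistical learning the agents often sample from the same distribution, and such a placement is then unlikely. When all agents talk to a server, about $\sqrt{\kappa/n}$ rounds suffice [10]. For least squares on a network, Richards and Rebeschini [15] showed that the iteration count of decentralized gradient descent (DGD) becomes independent of the topology for large local samples. Their analysis relies on the square loss. These results leave open the following question: "For general smooth convex losses, how many rounds does a given network need to learn from i.i.d. data?"

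We answer it in terms of volume growth. A ball of radius $r$ that cannot learn alone has to hear from outside about $1+\sqrt{\kappa/V(r)}$ times, and each exchange costs $r+1$ rounds. We prove that every radius gives such an obstruction, and that one protocol meets all of them at once. Table 1 lists some consequences.

| Network | Earlier upper bound | This work (upper and lower) |
|---|---|---|
| Complete graph, star, expander | $1+\sqrt{\kappa/n}$ | $1+\sqrt{\kappa/n}$ |
| Path, cycle | $M$ | $M$ |
| Grid of fixed dimension $k\ge2$ | $M^{1/k}+\min\{M^{1/k}\sqrt{\kappa/n},\ \kappa/n\}$ | $M^{1/k}+\sqrt{\kappa/n}$ |
| Planar grid, interpolation | $M$ | $\sqrt M$ |
| Expander with edges replaced by paths of length $\ell$ | $\ell+\min\{\ell\sqrt{\kappa/n},\ \kappa/n\}$ | $\ell+\sqrt{\ell\kappa/n}$ |

*Table 1: Rounds needed by $M$ agents to reach the statistical rate of all $nM$ samples, up to logarithmic factors. Expanders have bounded degree. The earlier bounds come from running the methods of [10] over the graph.*

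## 2 Related Work and Contributions

For randomly partitioned strongly convex finite sums, Lee et al. [10] gave variance-reduced methods with $\tilde O(1+\kappa/n)$ and $\tilde O(1+\sqrt{\kappa/n})$ server rounds, and a matching lower bound for a restricted class of algorithms. On a graph, the first method can pass its iterate between neighbors and costs $\tilde O(\mathrm{diam}+\kappa/n)$. The second pays the diameter in every server round. Methods based on Hessian similarity [18, 2, 19] also pay a multiplicative network cost, and their similarity bounds for general losses depend on the dimension [6]. Our Theorem 4 is dimension-free. Its network cost is additive whenever volumes grow at least quadratically. Theorem 5 shows that it is optimal, and also that an additive bound is false for some networks.

A related line of work gives every agent fresh stochastic gradients of one objective. Optimal rates are known there for intermittent communication [23] and for networks with delays [20], and Vogels et al. [21] explain why the spectral gap can be pessimistic. In our setting the individual losses are convex and can be queried repeatedly. The upper bounds use both properties.

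For general convex losses, existing stability analyses of decentralized SGD [16, 9] bound a generalization gap, and excess risk bounds then inherit the spectral gap from the optimization error. Theorem 2 shows that full-batch DGD needs only the larger of the single-machine iteration count and the hitting time of the network. This extends the network-independent regime of [15] to all smooth convex losses.

The proofs use several known tools. We pass from squared on-average stability to risk by self-bounding, as in Lei and Ying [11]. From Nikolakakis et al. [14] we take the full-batch leave-one-out argument, which bounds a perturbation by the gradients of the replaced sample and then by the training loss. Wang et al. [22] analyzed graph-regularized multi-task learning by stability, and accelerated penalty methods appear in [12]. We also use gradient corrections on fresh batches [7, 4], square-root conductances on trees [5], and the tree structure of concave-cost flows [25]. The lower bound builds on chains with flat regions [24] whose links are distributed or revealed at random [10, 23].

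## 3 Problem Statement

A connected graph has $M\ge2$ agents. Each holds $n$ samples, and all $N=nM$ samples are i.i.d. Let $R(w)=\mathbb E f(w,z)$ be the finite population risk on $\mathbb R^d$, and let $\Delta(w)=R(w)-\min R$.

**Assumption 1 (Smooth Convex Loss).** Every $f(\cdot,z)$ is convex and $\beta$-smooth. The risk has a minimizer $w^*$ with $\|w^*\|\le B$ and $\mathbb E\|\nabla f(w^*,z)\|^2\le\sigma^2$.

The case $\sigma=0$ is interpolation. For a target accuracy $\epsilon\le\beta B^2/8$, the effective condition number and the sample complexity are
$$\kappa=\frac{\beta B^2}{\epsilon},\qquad N_\epsilon=\kappa+\frac{\sigma^2B^2}{\epsilon^2}.$$

**Definition 1 (Round Complexity).** A $T$-round protocol has local phases $0,\dots,T$, and neighbors exchange messages between consecutive phases. It knows the graph and $n,d,\beta,B,\sigma,\epsilon$, and it may use shared randomness. In a local phase an agent accesses its own losses through adaptive queries of two kinds:

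- a *gradient query* returns $f(w,z_i)$ and $\nabla f(w,z_i)$;
- a *proximal query* returns $\arg\min_x\sum_i\alpha_if(x,z_i)+\frac12\|x-w\|^2$, for chosen $\alpha_i\ge0$.

The number of queries per agent and phase is at most some $\Lambda$, which may depend on every parameter except $d$. We write $T^*(\epsilon)$ for the least $T$ such that, for every agent $o$, some $T$-round protocol lets $o$ output $\hat w$ with $\mathbb E\Delta(\hat w)\le\epsilon$ on all instances of Assumption 1, in every dimension.

Delivering $\hat w$ to all agents takes at most $\mathrm{diam}$ further rounds.

**Definition 2 (Volume Growth).** For an integer $r\ge0$, let $V_-(r)$ and $V_+(r)$ be the smallest and largest numbers of samples in a ball of radius $r$. Define
$$\mathcal T_\pm(s)=\max\Big\{(r+1)\Big(1+\sqrt{\kappa/V_\pm(r)}\Big):\ V_\pm(r)<s\Big\},$$
with $\max\emptyset=0$. For an integer $K\geq 1$, the growth is *$K$-uniform* if $V_+(r)\le KV_-(Kr)$ for all $r$.

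Vertex-transitive graphs have $K=1$, and every family in Table 1 has $K=O(1)$. Throughout, $C_0=2^{18}$ and $c_0=1/600$. We do not optimize constants.

## 4 Coupled Local Models and Smooth Loss

We first give a risk bound for local models that are tied together by a quadratic penalty. Let $U$ be a set of agents and let $x=(x_v)_{v\in U}$, with $x_v\in\mathbb R^d$.

**Definition 3 (Coupling).** A positive definite quadratic form $Q$ is a $(\lambda,\gamma)$-*coupling* if $Q(w,\dots,w)=\lambda\|w\|^2$ for all $w$, and $\|x_v\|^2\le\gamma Q(x)$ for all $x$ and $v$.

To allow for variance reduction, let $h(w,z)=f(w,z)+\langle\zeta(z),w\rangle$ for a square-integrable $\zeta$. Put $\xi(z)=\nabla h(w^*,z)$ and $\nu^2=\mathbb E\|\xi-\mathbb E\xi\|^2$.

**Theorem 1 (Excess Risk: Coupled Models).** *Let $z_1,\dots,z_m$ be i.i.d. samples held by fixed agents $v(1),\dots,v(m)\in U$. Let $Q$ be a $(\lambda,\gamma)$-coupling with $m\ge4\beta\gamma$, and let $\hat x$ minimize*
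$$\Phi(x)=\frac1m\sum_{i=1}^m h(x_{v(i)},z_i)+\frac12Q(x).\tag{1}$$
*With $\mathcal E=\lambda B^2+\gamma\|\mathbb E\xi\|^2+\gamma\nu^2/m$, we have*
$$\frac1m\sum_{i=1}^m\mathbb E\Delta(\hat x_{v(i)})\le\frac52\,\mathcal E,\qquad \mathbb EQ(\hat x)\le\mathcal E.$$

The proof is in Appendix A. A single shared model with ridge parameter $\lambda$ has $\gamma=1/\lambda$. Any coupling with $\gamma=O(1/\lambda)$ therefore has the same guarantee as exact consensus. For a weighted graph Laplacian, $\gamma$ is an effective resistance, and it can be small even when the individual links are weak. Weak links make (1) cheap to solve.

## 5 Decentralized Algorithms and Their Limits

### 5.1 Plain Decentralized GD

Let $P$ be a symmetric irreducible stochastic matrix whose off-diagonal entries are supported on the edges. Let $t_{\rm hit}$ be the largest expected hitting time of its random walk. With $R_u$ the empirical risk of agent $u$, DGD starts at zero and iterates
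$$x_{t+1,v}=\sum_uP_{vu}\big(x_{t,u}-\eta\nabla R_u(x_{t,u})\big),\qquad \bar x_v=\frac1T\sum_{t=0}^{T-1}x_{t,v}.$$

**Theorem 2 (Excess Risk: DGD).** *Let $\omega=\eta(T+t_{\rm hit})/N$. If $\eta\le1/(2\beta)$ and $\beta\omega\le1/4$, then*
$$\frac1M\sum_v\mathbb E\Delta(\bar x_v)\le\frac{3B^2}{\eta T}+31\sigma^2\omega .$$

We prove Theorem 2 in Appendix B. Choose
$$\tau=\min\{N/(8\beta),\,B\sqrt N/\sigma\},\qquad T=\lceil\max\{2\beta\tau,\,t_{\rm hit}\}\rceil,\qquad \eta=\tau/T.$$
Then $\omega\le2\tau/N$, and the bound becomes the centralized rate $O(\beta B^2/N+\sigma B/\sqrt N)$. Once $t_{\rm hit}\le2\beta\tau$, neither the step size nor the iteration count depends on the network. For $\beta=B=\sigma=1$ and the usual lazy walks, this happens at $n\gtrsim M$ on expanders, $n\gtrsim M\log^2M$ on planar grids, and $n\gtrsim M^3$ on cycles.

### 5.2 An Accelerated Protocol

To reduce the number of rounds further, we choose the coupling according to the growth of the graph.

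**Lemma 3 (Tree Coupling).** *For an integer $1\le s\le N$, let*
$$A(s)=34\sum_{i\ge0:\ V_-(4^i-1)<s}4^i\sqrt{\frac{s}{V_-(4^i-1)}}.$$
*For every agent $o$ and $\lambda>0$, the graph contains a tree rooted at $o$, of depth at most $2A(s)$, whose agents hold at least $s/2$ samples. Its edges have weights $c_e>0$ such that $\sum_ec_e\le\lambda A(s)^2$ and*
$$Q(x)=\lambda\|x_o\|^2+\sum_{e=uv}c_e\|x_u-x_v\|^2$$
*is a $(\lambda,3/\lambda)$-coupling.*

The protocol starts from $w_0=0$ and runs $J=\lceil\log_2\kappa\rceil$ stages. Stage $j$ has parameters
$$\epsilon_j=\frac{\beta B^2}{2^j},\quad\lambda_j=\frac{\epsilon_j}{18B^2},\quad m_j=2^{j+14},\quad N_j=m_j+\Big\lceil\frac{2^{11}\sigma^2B^2}{\epsilon_j^2}\Big\rceil.$$
It uses the tree of Lemma 3 with $s=4m_j$ and $\lambda=\lambda_j$. It also uses a *training set* of $m_j$ samples on that tree and an *anchor set* of $N_j$ samples near $o$. All these sets are disjoint and fixed in advance. The stage has three steps.

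1. Broadcast $w_{j-1}$, and collect at $o$ the average $\hat g$ of $\nabla f(w_{j-1},z)$ over the anchor set.
2. Send $w_{j-1}$ and $\hat g$ down the tree. Approximately minimize (1) on the training set by a restarted accelerated method, with $h(w,z)=f(w,z)+\langle\hat g-\nabla f(w_{j-1},z),w\rangle$.
3. From the resulting $\tilde x$, collect $w_j=\frac1{m_j}\sum_i\tilde x_{v(i)}$ at $o$.

**Theorem 4 (Round Complexity: Upper Bound).** *On every connected graph with $N\ge C_0N_\epsilon$, the protocol achieves $\mathbb E\Delta(w_J)\le\epsilon$ in*
$$O\big(\mathcal T_-(C_0N_\epsilon)\log^2N\big)$$
*rounds. Each link carries at most one vector in each direction per round. With $O(\sqrt\kappa\log\kappa)$ additional rounds, it needs no proximal queries, and each agent evaluates gradients at only one point per phase.*

Lemma 3 and Theorem 4 are proved in Appendix C.

### 5.3 Lower Bound

**Theorem 5 (Round Complexity: Lower Bound).** *On every connected graph, even with unlimited messages,*
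$$T^*(\epsilon)=\Omega\Big(\frac{\mathcal T_+(c_0N_\epsilon)}{\log(M\kappa)}\Big).$$

The theorem makes no linear-span assumption and places no bound on the norm of the queries. Under uniform growth it matches Theorem 4.

**Corollary 6 (Optimal Round Complexity).** *Suppose the growth is $K$-uniform and $n/c_0<N_\epsilon\le N/C_0$. Then*
$$\Omega_K\Big(\frac{\mathcal T_-(C_0N_\epsilon)}{\log N}\Big)\le T^*(\epsilon)\le O\big(\mathcal T_-(C_0N_\epsilon)\log^2N\big).$$

Both proofs are in Appendix D. The choice $C_0N_\epsilon=N$ gives the centralized rate $\epsilon\asymp\beta B^2/N+\sigma B/\sqrt N$. Since $V_-(r)<N$ exactly when $r<\mathrm{diam}$, the corollary then reads
$$T^*(\epsilon)=\tilde\Theta\Big(\mathrm{diam}+\max_{0\le r<\mathrm{diam}}(r+1)\sqrt{\kappa/V_-(r)}\Big).\tag{2}$$

**Remark (Quadratic Growth).** If $V_-(r)\gtrsim n(r+1)^2$ below the diameter, then (2) is $\tilde\Theta(\mathrm{diam}+\sqrt{\kappa/n})$. Up to logarithms, the network is as fast as a complete graph plus one traversal. On a planar grid under interpolation, $\kappa\asymp nM$, and the cost is $\tilde\Theta(\sqrt M)$. In contrast, a subdivided expander has $V_-(r)\asymp n(r+1)$ for $r\le\ell$ and diameter $\tilde\Theta(\ell)$. This gives the last row of Table 1, which exceeds the additive bound by a polynomial factor when $\ell=\sqrt{\kappa/n}$.

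## 6 Conclusion

For i.i.d. data and smooth convex losses, volume growth determines the round complexity of every network with uniform growth, up to logarithmic factors. Stability lets a weak coupling replace consensus. It also gives plain DGD a network-independent regime beyond least squares. For networks with very uneven growth, Theorems 4 and 5 still hold but need not match. That case and the remaining logarithms are left open.

## References

[1] D. Aldous, J. Fill. *Reversible Markov Chains and Random Walks on Graphs.* 2002.

[2] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS 2015.

[3] A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci., 2009.

[4] R. Frostig, R. Ge, S. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. COLT 2015.

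[5] A. Ghosh, S. Boyd, A. Saberi. Minimizing effective resistance of a graph. SIAM Review, 2008.

[6] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. ICML 2020.

[7] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS 2013.

[8] N. Kluger, A. Attia, T. Koren. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757, 2026.

[9] B. Le Bars, A. Bellet, M. Tommasi, K. Scaman, G. Neglia. Improved stability and generalization guarantees of the decentralized SGD algorithm. ICML 2024.

[10] J. Lee, Q. Lin, T. Ma, T. Yang. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. JMLR, 2017.

[11] Y. Lei, Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. ICML 2020.

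[12] H. Li, C. Fang, W. Yin, Z. Lin. Decentralized accelerated gradient methods with increasing penalty parameters. IEEE Trans. Signal Process., 2020.

[13] A. Nedić, A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. IEEE Trans. Autom. Control, 2009.

[14] K. Nikolakakis, F. Haddadpour, A. Karbasi, D. Kalogerias. Beyond Lipschitz: Sharp generalization and excess risk bounds for full-batch GD. ICLR 2023.

[15] D. Richards, P. Rebeschini. Optimal statistical rates for decentralised non-parametric regression with linear speed-up. NeurIPS 2019.

[16] D. Richards, P. Rebeschini. Graph-dependent implicit regularisation for distributed stochastic subgradient descent. JMLR, 2020.

[17] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML 2017.

[18] O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML 2014.

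[19] Y. Tian, G. Scutari, T. Cao, A. Gasnikov. Acceleration in distributed optimization under similarity. AISTATS 2022.

[20] A. Tyurin, P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. NeurIPS 2024.

[21] T. Vogels, H. Hendrikx, M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. NeurIPS 2022.

[22] W. Wang, J. Wang, M. Kolar, N. Srebro. Distributed stochastic multi-task learning with graph regularization. arXiv, 2018.

[23] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT 2021.

[24] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS 2016.

[25] W. Zangwill. Minimum concave cost flows in certain networks. Management Science, 1968.

## A Coupled Models: Proof of Theorem 1

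Define
$$D(w,z)=f(w,z)-f(w^*,z)-\langle\nabla f(w^*,z),w-w^*\rangle.$$
This function is nonnegative, convex and $\beta$-smooth. Since $\mathbb E\nabla f(w^*,z)=0$, we have $\mathbb E_zD(w,z)=\Delta(w)$. Up to a term independent of $w$, the loss $h(w,z)$ equals $D(w,z)+\langle\xi(z),w\rangle$.

A gradient step of size $1/\beta$ cannot make $D$ negative, which gives the first inequality below. The second follows from the first by smoothness and Young's inequality:
$$\|\nabla D(w,z)\|^2\le2\beta D(w,z),\qquad D(w',z)\le2D(w,z)+\beta\|w'-w\|^2.\tag{3}$$

**Lemma 7.** *Let $x\in\mathbb R^d$ be a square-integrable function of independent samples, one of which is $z$. Let $x'$ be its value when $z$ is replaced by an independent copy $z'$. Then*
$$\mathbb E\Delta(x)\le2\,\mathbb ED(x,z)+\beta\,\mathbb E\|x-x'\|^2,\tag{4}$$
$$\mathbb E\|\nabla h(x,z)-\nabla h(x',z')\|^2\le16\beta\,\mathbb ED(x,z)+4\nu^2.\tag{5}$$

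**Proof.** The vector $x'$ has the law of $x$ and is independent of $z$. Hence $\mathbb E\Delta(x)=\mathbb ED(x',z)$, and (3) gives (4). The pairs $(x,z)$ and $(x',z')$ have the same law. So the left side of (5) is at most $8\,\mathbb E\|\nabla D(x,z)\|^2+2\,\mathbb E\|\xi(z)-\xi(z')\|^2$, and (3) gives (5). $\square$

**Training loss.** Let $\|\cdot\|_*$ be the Hilbert norm dual to $\sqrt Q$. By Definition 3, the functional $x\mapsto\langle a,x_v\rangle$ has dual norm at most $\sqrt\gamma\|a\|$. By independence, $\Xi(x)=\frac1m\sum_i\langle\xi(z_i),x_{v(i)}\rangle$ satisfies
$$\mathbb E\|\Xi\|_*^2\le\gamma\|\mathbb E\xi\|^2+\gamma\nu^2/m.$$
Put $x^*=(w^*,\dots,w^*)$ and $\hat D=\frac1m\sum_iD(\hat x_{v(i)},z_i)$. Strong convexity gives $\Phi(\hat x)+\frac12Q(\hat x-x^*)\le\Phi(x^*)$. Therefore
$$\hat D+\tfrac12Q(\hat x)\le\tfrac12\lambda B^2+\Xi(x^*-\hat x)-\tfrac12Q(\hat x-x^*)\le\tfrac12\lambda B^2+\tfrac12\|\Xi\|_*^2.$$
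It follows that $\mathbb E\hat D\le\mathcal E/2$ and $\mathbb EQ(\hat x)\le\mathcal E$.

**Stability.** Fix $i$ and write $v=v(i)$. Let $\hat x'$ be the minimizer after $z_i$ is replaced by an independent copy $z_i'$. Set $\delta=\hat x'-\hat x$, $g=\nabla h(\hat x_v,z_i)$ and $g'=\nabla h(\hat x'_v,z_i')$.

Let $\Psi$ be $\Phi$ without its $i$-th loss. Its gradients at $\hat x$ and $\hat x'$ vanish outside block $v$, and in that block they equal $-g/m$ and $-g'/m$. Since $\Psi-Q/2$ is convex,
$$\|\delta_v\|^2/\gamma\le Q(\delta)\le\langle\nabla\Psi(\hat x')-\nabla\Psi(\hat x),\delta\rangle=\langle g-g',\delta_v\rangle/m.$$
Thus $\|\delta_v\|\le(\gamma/m)\|g-g'\|$. Lemma 7 and $\beta\gamma/m\le1/4$ give
$$\mathbb E\Delta(\hat x_v)\le3\,\mathbb ED(\hat x_v,z_i)+\gamma\nu^2/m.$$
Averaging over $i$ yields the bound $\frac32\mathcal E+\gamma\nu^2/m\le\frac52\mathcal E$. $\square$

## B Decentralized GD: Proof of Theorem 2

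Here $h=f$, so $\mathbb E\xi=0$ and $\nu\le\sigma$. All iterates are square-integrable by smoothness.

**Return probabilities.** Start the walk at $v$, and let $S$ be its first visit to $v$ at or after time $T$. By the occupation identity [1, Proposition 2.3], the expected number of visits to $v$ before $S$ is $\mathbb ES/M$. Since $\mathbb ES\le T+t_{\rm hit}$,
$$\frac\eta n\le\frac\eta n\sum_{t=0}^{T-1}(P^t)_{vv}\le\omega.\tag{6}$$

**Stability.** Replace one sample $z$ of agent $v$ by an independent copy $z'$, and mark the new run with primes. Put $\delta_t(u)=\|x_{t,u}-x'_{t,u}\|$ and $G_t=\|\nabla f(x_{t,v},z)-\nabla f(x'_{t,v},z')\|$.

A gradient step of size at most $2/\beta$ on a convex $\beta$-smooth function is nonexpansive. We apply this at every $u\ne v$, and at $v$ to the local risk with the replaced term removed, as in [14]. Propagating the distances through $P$, as in [16], gives $\delta_{t+1}\le P(\delta_t+\frac\eta nG_te_v)$ coordinatewise. Hence
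$$\delta_t(v)\le\frac\eta n\sum_{k<t}(P^{t-k})_{vv}\,G_k .$$
Young's convolution inequality and (6) imply $\sum_{t<T}\delta_t(v)^2\le\omega^2\sum_{t<T}G_t^2$.

Let $\bar D$ and $\bar S$ be the averages of $\mathbb ED(x_{t,v},z)$ and $\mathbb E\delta_t(v)^2$ over $t<T$ and all $N$ samples, where $v$ is always the holder of $z$. By (5),
$$\bar S\le\omega^2(16\beta\bar D+4\sigma^2).\tag{7}$$

**Training loss.** Let $D_v$ and $\xi_v$ be the averages of $D$ and $\xi$ over the samples of $v$. Smoothness and convexity give $\langle\nabla D_v(w),w-w^*\rangle\ge D_v(w)+\|\nabla D_v(w)\|^2/(2\beta)$. For $\eta\le1/(2\beta)$, it follows that
$$\|w-\eta\nabla R_v(w)-w^*\|^2\le\|w-w^*\|^2-2\eta D_v(w)-2\eta\langle\xi_v,w-w^*\rangle+2\eta^2\|\xi_v\|^2.$$
Mixing by $P$ does not increase $\sum_v\|x_v-w^*\|^2$, and $\mathbb E\|\xi_v\|^2\le\sigma^2/n$. Since $x'_{t,v}$ is independent of $z$,
$$-\mathbb E\langle\xi(z),x_{t,v}-w^*\rangle=\mathbb E\langle\xi(z),x'_{t,v}-x_{t,v}\rangle\le\sigma\sqrt{\mathbb E\delta_t(v)^2}.$$
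Summing over agents and iterations gives
$$\bar D\le\frac{B^2}{2\eta T}+\omega\sigma^2+\sigma\sqrt{\bar S}.$$
By (7) and $\beta\omega\le1/4$, we have $\sigma\sqrt{\bar S}\le4\sigma\omega\sqrt{\beta\bar D}+2\omega\sigma^2\le\bar D/2+4\omega\sigma^2$. Therefore $\bar D\le B^2/(\eta T)+10\omega\sigma^2$.

Finally, convexity, (4) and (7) bound the average excess risk by $2\bar D+\beta\bar S\le3\bar D+\omega\sigma^2$. This gives the claim. $\square$

## C Upper Bound: Proof of Lemma 3 and Theorem 4

### C.1 Proof of Lemma 3

**Clusters.** We build nested partitions of the agents. Every cluster at level $i$ will have a center, contain the ball of radius $4^i-1$ around it, and lie within distance $8\cdot4^i$ of it.

Level $0$ consists of singletons. For $i\ge1$, choose a maximal set of centers that contains $o$ and has pairwise distances greater than $6\cdot4^i$. Assign each cluster of level $i-1$ to a new center nearest to its own center. That distance is at most $6\cdot4^i$, so the new radius is at most $6\cdot4^i+2\cdot4^i$.

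If an agent is within $4^i-1$ of a new center $u$, then its old center is within $3\cdot4^i$ of $u$. Every other new center is farther from that old center, so the agent is assigned to $u$. Both properties therefore hold, and every cluster of level $i$ has at least $V_i=V_-(4^i-1)$ samples.

**A cheap flow.** Let $I$ be the first level with $V_I\ge s$. Order the samples in the level-$I$ cluster of $o$ so that every subcluster is consecutive, and select the first $s$. For $i<I$, they meet at most $s/V_i+1\le2s/V_i$ clusters of level $i$.

Send one unit of flow from each selected sample to $o$ through its successive centers, using one fixed shortest path per cluster. The path leaving a level-$i$ center has length at most $24\cdot4^i$. Subadditivity of the square root and Cauchy–Schwarz show that the net flow $\phi$ satisfies
$$\sum_e\sqrt{|\phi_e|}\le\sum_{i<I}24\cdot4^i\sqrt{(2s/V_i)\,s}\le\sqrt s\,A(s).$$

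Suppose the support of $\phi$ contains a cycle, and add $t$ units of flow around it. The cost is concave between consecutive values of $t$ at which a cycle edge has zero flow, and it increases as $t$ moves beyond the extreme such values. Its minimum is thus attained at one of them. This removes an edge from the support without increasing the cost.

Repeating this step leaves a forest. As $o$ is the only sink, the forest is a tree rooted at $o$, and the flow on $e$ is the number $s_e$ of selected samples below $e$. In particular, $a=\sum_e\sqrt{s_e/s}\le A(s)$. If the tree has no edges, then $o$ holds all the selected samples and the lemma is immediate.

**Weights.** Set $c_e=\lambda a\sqrt{s_e/s}$, so that $\sum_ec_e=\lambda a^2$. Let $\mathrm{Res}(v)$ be the sum of $1/c_e$ along the path from $v$ to $o$. Its average over the selected samples is $\sum_e(s_e/s)/c_e=1/\lambda$.

Keep only the agents with $\mathrm{Res}(v)\le2/\lambda$. They form a subtree, and by Markov's inequality they hold at least $s/2$ samples. Since $c_e\le\lambda a$, the depth is at most $2a$. Cauchy–Schwarz along the path to the root gives
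$$\|x_v\|^2\le\big(1/\lambda+\mathrm{Res}(v)\big)Q(x)\le(3/\lambda)Q(x).\qquad\square$$

### C.2 Proof of Theorem 4

**Allocation of samples.** The tree of stage $j$ holds at least $2m_j$ samples, and $\sum_{i<j}m_i<m_j$. So the training sets can be chosen disjoint. Since $2^J\le2\kappa$, we have $4m_j\le2^{17}\kappa\le N$ and
$$\sum_j(m_j+N_j)\le2^{17}\kappa+J+2^{14}\sigma^2B^2/\epsilon^2\le C_0N_\epsilon.$$
Let $r^*$ be the least radius with $V_-(r^*)\ge C_0N_\epsilon$. After fixing all training sets, choose disjoint anchor sets from the remaining samples within distance $r^*$ of $o$.

**The solver.** Fix a stage $j$, and write $\lambda=\lambda_j$, $\gamma=3/\lambda=54\cdot2^j/\beta$ and $A_j=A(4m_j)$. Define
$$\rho_v=2\lambda\mathbf 1\{v=o\}+2\sum_{e\ni v}c_e,\qquad\|x\|_\rho^2=\sum_v\rho_v\|x_v\|^2.$$
Then $Q(x)\le\|x\|_\rho^2\le\chi Q(x)$, where $\chi=\gamma\sum_v\rho_v\le6+12A_j^2$.

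We use the following guarantee for FISTA [3, Theorem 4.4]. For the sum of a convex $1$-smooth function and a continuous convex function on a Euclidean space, the error after $k$ steps from $x^0$ is at most $2\|x^0-\hat x\|^2/(k+1)^2$. Apply it in the norm $\|\cdot\|_\rho$, with $Q/2$ as the smooth part. A step consists of one exchange between tree neighbors and one proximal query per agent. Since $\Phi(x)-\Phi(\hat x)\ge Q(x-\hat x)/2$,
$$Q(x^k-\hat x)\le\frac{4\chi}{(k+1)^2}\,Q(x^0-\hat x).$$
Start at zero and perform $j+6$ successive runs of $\lceil\sqrt{8\chi}\rceil$ steps, each starting from the previous output. The result satisfies
$$Q(\tilde x-\hat x)\le2^{-j-6}Q(\hat x)\le Q(\hat x)/(\beta\gamma).\tag{8}$$

For the version without proximal queries, add to $\rho_v$ the product of $\beta$ and the fraction of the training set held by $v$. Then all of $\Phi$ is $1$-smooth in $\|\cdot\|_\rho$, and $\chi$ increases by $\beta\gamma=54\cdot2^j$. Each step now needs one local batch gradient.

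**Excess risk.** We show $\mathbb E\Delta(w_j)\le\epsilon_j$ by induction. Smoothness gives the case $j=0$.

Condition on the earlier stages and on the current anchor set. The training samples are still i.i.d., and $\xi(z)=\hat g-\nabla D(w_{j-1},z)$. Hence $\mathbb E_z\xi=\hat g-\nabla R(w_{j-1})$, and (3) gives $\nu^2\le2\beta\Delta(w_{j-1})$. The anchor set is independent of $w_{j-1}$, so (3) also gives
$$\mathbb E\|\hat g-\nabla R(w_{j-1})\|^2\le\big(2\sigma^2+4\beta\,\mathbb E\Delta(w_{j-1})\big)/N_j.$$
Using $\mathbb E\Delta(w_{j-1})\le2\epsilon_j$ and $N_j\ge m_j$, the quantity $\mathcal E$ of Theorem 1 satisfies
$$\mathbb E\mathcal E\le\lambda B^2+\frac{2\gamma\sigma^2}{N_j}+\frac{12\beta\gamma\epsilon_j}{m_j}\le\Big(\frac1{18}+\frac{108}{2^{11}}+\frac{648}{2^{14}}\Big)\epsilon_j\le\frac{\epsilon_j}6.$$
By (3) and (8), $\Delta(\tilde x_v)\le2\Delta(\hat x_v)+Q(\hat x)$. Since $m_j\ge4\beta\gamma$, Theorem 1 and convexity give $\mathbb E\Delta(w_j)\le6\,\mathbb E\mathcal E\le\epsilon_j$. At the last stage, $\epsilon_J\le\epsilon$.

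**Number of rounds.** Write $\mathcal T=\mathcal T_-(C_0N_\epsilon)$. If $\mathcal T=0$, the whole computation takes place at $o$. Otherwise $\mathcal T\ge r^*\ge1$.

Stage $j$ uses $O(r^*+(1+A_j)\log\kappa)$ rounds, including its broadcasts. The sum defining $A_j$ has $O(\log M)$ terms, each at most $\mathcal T\sqrt{4m_j/\kappa}$. The sizes $m_j$ grow geometrically up to $O(\kappa)$, so $\sum_jA_j=O(\mathcal T\log M)$. Since $\kappa\le N$, the total is $O(\mathcal T\log^2N)$.

The version without proximal queries adds $O(\sum_j2^{j/2}\log\kappa)=O(\sqrt\kappa\log\kappa)$ rounds. $\square$

## D Lower Bound: Proof of Theorem 5 and Corollary 6

Fix an agent $o$ and a $T$-round protocol with expected excess risk at most $\epsilon$ on every instance. Fix $r$ with $V=V_+(r)<c_0N_\epsilon$. We must show that
$$T=\Omega\big((r+1)(1+\sqrt{\kappa/V})/\log(M\kappa)\big).\tag{9}$$

### D.1 The Case $V>\kappa/289$

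Here $1+\sqrt{\kappa/V}<18$, so it suffices to prove $T\ge r+1$. Also $\sigma^2B^2/\epsilon^2>600V-\kappa>256V$.

Let $\mu=8\epsilon/B^2\le\beta$. In dimension one, take $f(w,z)=\frac\mu2(w-z)^2$ with $z\sim\mathcal N(\pm B,\sigma^2/\mu^2)$. Both instances satisfy Assumption 1, and their excess risks sum to at least $\mu B^2=8\epsilon$ at every point.

If $T\le r$, the output of $o$ depends only on the at most $V$ samples within distance $r$. Their two laws have Kullback–Leibler divergence at most $128V\epsilon^2/(\sigma^2B^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two expected excess risks then sum to at least $4\epsilon$, a contradiction.

### D.2 The Case $V\le\kappa/289$

**The instance.** Set
$$p=\frac1{4V},\qquad L=\Big\lfloor\frac{\sqrt{\kappa/V}}{17}\Big\rfloor\ge1,\qquad y_0=\frac B{\sqrt L},\qquad\theta=\frac{y_0}{6L}.$$
Index the coordinates by $[L]\times[q]$, with $q$ chosen below. Draw hidden indices $b_1,\dots,b_L$ independently and uniformly from $[q]$. Write $y_j(w)=w_{j,b_j}$ for $j\ge1$, and $y_0(w)=y_0$.

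A sample $z$ is a subset of $[L]$ that contains each *link* $j$ independently with probability $p$. Its loss is
$$f(w,z)=\frac\beta2\,\mathrm{dist}(w,C_z)^2,\qquad C_z=\big\{w:\ \|w\|\le B,\ \ y_j(w)\ge y_{j-1}(w)-2\theta\ \text{ for all }j\in z\big\}.$$
This loss is convex and $\beta$-smooth, with gradient $\beta(w-\Pi_{C_z}w)$, where $\Pi$ denotes Euclidean projection. The vector with value $y_0$ on the hidden coordinates and zero elsewhere belongs to every $C_z$. Thus Assumption 1 holds for every $\sigma\ge0$, and $\min R=0$.

**Risk of an incomplete solution.** Let $\bar w$ be the projection of $w$ onto the ball of radius $B$. This projection does not increase the distance to any $C_z$. The map taking a sequence to its consecutive differences has norm at most $2$, so
$$4\,\mathrm{dist}(\bar w,C_z)^2\ge\sum_{j\in z}\big(y_{j-1}(\bar w)-y_j(\bar w)-2\theta\big)_+^2 .$$
Suppose $|y_L(\bar w)|\le\theta$. Then the expressions in parentheses, summed over all $j\in[L]$, total at least $y_0-3L\theta=y_0/2$. Taking the expectation over $z$ and applying Cauchy–Schwarz gives
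$$\Delta(w)\ge\frac{\beta p}8\cdot\frac{y_0^2}{4L}=\frac{\beta B^2}{128VL^2}>2\epsilon.\tag{10}$$

**Arrival times.** An agent *holds* link $j$ if one of its samples contains $j$. Using graph distance, define $t_0(v)=0$ and
$$t_j(v)=\min_{u\text{ holds }j}\big(t_{j-1}(u)+\mathrm{dist}(u,v)\big),$$
with $\min\emptyset=\infty$. Then $t_L(o)$ is the least total length of the $L$ hops in a sequence $v_1,\dots,v_L,o$ in which $v_j$ holds link $j$.

With probability at least $1-pV=3/4$, no agent within distance $r$ of $o$ holds link $L$. In that case the last hop has length at least $r+1$.

Next let $k=\lceil\log_4(8LM)\rceil$. Count the sequences $v_j,\dots,v_{j+k}$ whose hops all have length at most $r$ and whose first $k$ agents hold links $j,\dots,j+k-1$ respectively. There are at most $L$ choices of $j$, at most $M$ choices of the last agent, and at most $V/n$ choices of each preceding agent. An agent holds a given link with probability at most $np$, and different links are independent. The expected count is therefore at most $LM(pV)^k\le1/8$. When the count is zero, every $k$ consecutive hops include one of length at least $r+1$.

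Combining the two events, with probability at least $5/8$,
$$t_L(o)\ge(r+1)\max\{1,\lfloor L/k\rfloor\}\ge\frac{(r+1)L}{2k}.\tag{11}$$

**No protocol outruns the arrival times.** Condition on the sets $z$ and on the randomness of the protocol. Let $\ell(v,t)=\max\{j\le L:t_j(v)\le t\}$. The definition gives two facts:

- If $u=v$ or $u$ is adjacent to $v$, then $\ell(u,t)\le\ell(v,t+1)$.
- Agent $v$ does not hold link $\ell(v,t)+1$.

Consider an *ideal run*, in which the queries of $v$ in phase $t$ are answered with every sample $z$ replaced by $z\cap[\ell(v,t)]$. If these answers form a transcript on which the protocol is undefined, extend the protocol arbitrarily within its query budget. By the first fact and induction on $t$, everything that $v$ computes through phase $t$ of this run is a function of $b_1,\dots,b_{\ell(v,t)}$.

To each ideal query of $v$ in phase $t$, associate a point $x$: the query point for a gradient query, or the answer for a proximal query. Consider the projections of $x$ onto the agent's $n$ truncated sets. Call such a projection $\pi$ *quiet* if $|y_j(\pi)|\le\theta$ for all $j>\ell(v,t)$.

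The vector $\pi$ is independent of those $b_j$. Since $\|\pi\|\le B$, at most $B^2/\theta^2$ of its coordinates exceed $\theta$ in absolute value. So it fails to be quiet with probability at most $B^2/(\theta^2q)$. The same holds for the projection of the final output onto the ball, at level $\ell(o,T)$. Choose
$$q\ge8\big(M(T+1)\Lambda n+1\big)B^2/\theta^2 .$$
With probability at least $7/8$, all these projections are quiet.

On this event the real run equals the ideal run. To see this, take a sample $z$ of $v$ and write $\ell=\ell(v,t)$. By the second fact, every link $j\in z\setminus[\ell]$ has $j-1>\ell$. A quiet projection satisfies the constraints of these links and so belongs to $C_z$. Since $C_z\subseteq C_{z\cap[\ell]}$, it is also the projection of $x$ onto $C_z$. The true and truncated losses thus have the same value and gradient at $x$. Gradient answers agree immediately, and proximal answers agree by their first-order optimality condition. Induction over the queries shows that the two runs coincide.

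**Conclusion.** Suppose $T<(r+1)L/(2k)$. With probability at least $5/8-1/8=1/2$, inequality (11) holds and all projections are quiet. Then $\ell(o,T)<L$, so (10) applies to the output. Its expected excess risk, averaged over the hidden indices, exceeds $\epsilon$. The same is then true for some fixed choice of indices, a contradiction.

Therefore $T\ge(r+1)L/(2k)$. Since $L\ge\sqrt{\kappa/V}/34$ and $k=O(\log(M\kappa))$, this proves (9) and Theorem 5. $\square$

### D.3 Proof of Corollary 6

Since $\log(M\kappa)\le2\log N$, it suffices to show $\mathcal T_-(C_0N_\epsilon)=O_K(\mathcal T_+(c_0N_\epsilon))$. Take $r$ with $V_-(r)<C_0N_\epsilon$ and put $r'=\lfloor r/K\rfloor$. Then $V_+(r')\le KV_-(r)$ and $r+1\le K(r'+1)$.

If $V_+(r')<c_0N_\epsilon$, the term of $r$ in $\mathcal T_-$ is at most $K^{3/2}$ times the term of $r'$ in $\mathcal T_+$.

Otherwise $V_-(r)\ge c_0\kappa/K$, so the term of $r$ is $O_K(r+1)$. Let $r_0$ be the least radius with $V_+(r_0)\ge c_0N_\epsilon$. Since $n<c_0N_\epsilon$, we have $1\le r_0\le\mathcal T_+(c_0N_\epsilon)$. By uniform growth, every ball of radius $Kr_0$ holds at least $c_0N_\epsilon/K$ samples.

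A ball attaining $V_-(r)$ is not the whole graph, so it contains a shortest path of length $r$ starting at its center. It therefore contains $\lfloor r/(2Kr_0+1)\rfloor$ disjoint balls of radius $Kr_0$ centered on that path. Counting their samples gives $\lfloor r/(2Kr_0+1)\rfloor\le C_0K/c_0$. Hence $r+1=O_K(r_0)$, which completes the proof. $\square$
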